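# Localized and Incremental Rotation Estimation With Near-Centralized Accuracy in Regular Robot Networks of Dimension Greater Than One

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this article, we ask whether a team of robots can keep track of its relative orientations when each robot's resources may grow with neither the team size $N$ nor time. The robots have noisy odometry and noisy measurements of their neighbors, with independent isotropic noise on $\mathrm{SO}(d)$. The network is fixed and synchronous, and its balls of radius $r$ contain on the order of $r^\alpha$ robots. For $\alpha>1$, we give an algorithm that, after a one-time setup, needs constant memory, computation, and communication per robot per step, counted in real numbers and short integers. We establish three results. 1) After a warm-up, the mean-square error between any two robots is $O(\sigma\rho+\sigma^2)$, uniformly in $N$ and time, where $\sigma$ and $\rho$ are the odometry and link noise levels. This covers uniformly random link outliers at any rate below one. 2) For $\alpha=1$ and Langevin noise, even a centralized estimator is asymptotically no better than a guess for distant robots. 3) For $\alpha>1$, large teams, and small Langevin noise of comparable size on odometry and links, a constant number of extra rounds per step brings the error within a factor $1+\delta$ of the best centralized filter. The noise threshold does not depend on $N$. Positions are not estimated.**

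***Index Terms*—Distributed estimation, multiagent systems, pose graph optimization, rotation synchronization.**

## I. Introduction

A robot team that runs for a long time produces a factor graph that is large in both space and time. Matsuka and Chung [1] argued that inference on such a graph should be *localized*, so that a robot's cost does not grow with the team, and *incremental*, so that it does not grow with the trajectory. Their algorithm, iDFGO, closely followed the centralized solution in simulations of pose graph optimization (PGO) for a robot formation. Their theorems, however, concern the optimization of a fixed convex problem. They leave open whether a localized and incremental estimator can remain accurate as the team and the mission grow.

There are reasons for doubt. With only relative measurements, the problem becomes arbitrarily ill conditioned as the team grows. Orientations make it nonconvex, and a large team suffers gross errors somewhere at every step. In a large planar formation, one snapshot of the measurements says almost nothing about the relative heading of two distant robots [2]. Information must therefore be accumulated over long times and carried over long distances, by robots whose memory is bounded and whose frames drift.

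In this article, we answer the question for the rotational part of PGO, which is the source of its nonconvexity, on networks of regular growth with isotropic noise. When the growth dimension exceeds one, constant resources suffice. At low Langevin noise they come arbitrarily close to centralized accuracy. When the dimension equals one, no amount of resources suffices.

### A. Related Work

*1) Distributed and Incremental Inference:* Certifiable PGO solvers exist in centralized [3] and distributed [4] forms, but they solve batch problems. Incremental distributed solvers include iDFGO [1] and the outlier-robust riMESA [5]. The authors of [5] note that the absence of convergence guarantees is standard for this class. The stability of an ADMM-based Kalman-like observer is analyzed in [6]. To the best of our knowledge, no constant-resource estimator of rotations has had an error bound uniform in team size and time. Our algorithm is not a variant of iDFGO, and we prove nothing about iDFGO itself.

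*2) Rotation Synchronization:* The closest statistical result is due to Abbe et al. [2]. They recover relative group elements on grids of dimension at least three at low noise, using a centralized average over paths. They also prove impossibility for $\mathrm{SO}(2)$ on the planar grid. Garban and Spencer [7] apply the positive result to spin systems. The pose graph of a planar grid formation is a three-dimensional grid, so [2] already indicates that a central computer can succeed in that case. We obtain a causal estimator with constant resources, for every growth dimension above one, with an asymptotically sharp error constant.

The benchmark for that constant is an effective resistance. It is known from linear estimation [8] and from the Cramér–Rao bounds of Boumal et al. [9]. Centralized batch estimation of smoothly varying angles is studied in [10].

*3) Network Coherence and Multiscale Methods:* Linear consensus with local relative feedback has a variance of order $\log N$ on planar lattices, for static controllers [11] and for controllers with one extra state [12]. In linearized cooperative localization, the team drifts $N$ times more slowly than one robot [13].

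Hierarchies have been used to accelerate mapping [14], to renormalize spin systems [15], and to protect discrete information with local rules [16], [17]. We take the multiscale architecture from these works. The new ingredient is a coarse-graining step for drifting rotations that provably reduces the noise using only isotropy and second moments.

### B. Summary of Contributions and Article Organization

1) We propose hierarchical incremental rotation estimation (HIRE). It needs no initial guess and one communication round per step. For growth dimension $\alpha>1$, Theorem 1 bounds its error uniformly in team size and time. It also shows that the team's common frame drifts at most $O(N^{-1+\delta})$ times as fast as one robot's odometry.
2) Theorem 2 gives lower bounds for all estimators under Langevin noise. The condition $\alpha>1$ is necessary, and in the plane no window of fixed length suffices. When odometry is at least as precise as the links, the rates of Theorem 1 are optimal, up to the factor $N^\delta$ in the drift.
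3) Theorem 3 shows that a constant number of local gradient steps then attains the centralized minimax error within a factor $1+\delta$, for large teams and small, comparable Langevin noise levels.

Section II states the problem and the algorithm. Section III proves the tracking guarantee. Section IV treats optimality, and Section V concludes. Technical lemmas are proved in the Appendix.

## II. Problem Statement

We describe the model in Section II-A, a hierarchy on the network in Section II-B, and the algorithm and its complexity in Sections II-C and II-D.

We first fix notation. Let $d\ge2$. The Frobenius norm is $\|\cdot\|$, and $\|X\|_{L^2}\triangleq(\mathbb E\|X\|^2)^{1/2}$. An arithmetic mean is written $\operatorname{avg}$.

Let $S$ be the average of a list of rotations. Its *projection* $\Pi(S)$ is the orthogonal polar factor of $S$ if $\det S>0$, and the first rotation in the list otherwise. The projection commutes with left and right multiplication by rotations and with conjugation by $\mathrm O(d)$. Moreover,

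$$\|\Pi(S)-R\|\le2\sqrt d\,\|S/\lambda-R\|\qquad\forall R\in\mathrm{SO}(d),\ \lambda>0.\tag{1}$$

Indeed, if $\det S>0$, then $\Pi(S)$ is the rotation nearest to $S/\lambda$. Otherwise $\|S/\lambda-R\|\ge1$, while any two rotations differ by at most $2\sqrt d$.

The network is a connected graph with $N\ge2$ robots, diameter $\Delta$, and closed balls $\mathcal B(i,r)$ in the hop distance. Communication along its links is synchronous and reliable.

*Assumption 1 (Regular Growth):* For some $\alpha\ge1$ and $A\ge1$, we have $A^{-1}r^\alpha\le|\mathcal B(i,r)|\le Ar^\alpha$ for all $i$ and all $1\le r\le\Delta$.

Chains have $\alpha=1$, square grids have $\alpha=2$, and cubic grids have $\alpha=3$. No lattice structure is required, and the network may be a tree.

Throughout, $C$ denotes constants that depend only on $(d,\alpha,A)$. Constants denoted by $K$ may also depend on the design parameter $b$ below. Both may change from line to line.

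### A. Robots Moving in Formation

Robot $i$ has an unknown orientation $R_i(t)\in\mathrm{SO}(d)$. At each time $t\ge1$, the team obtains one odometry measurement per robot and one relative measurement per link:

$$O_i(t)=R_i(t-1)^\top R_i(t)W_i(t),\qquad Z_{ij}(t)=R_i(t)^\top R_j(t)W_{ij}(t).\tag{2}$$

Each edge in this article has an arbitrary fixed direction, and reversing it transposes its measurement. The orientations at time $t$ are arbitrary and may depend on earlier measurements.

*Assumption 2 (Isotropic Noise):* The noises $W\in\mathrm{SO}(d)$ at time $t$ are independent of each other, of the past, and of the orientations at time $t$. Each has a law that is invariant under conjugation by $\mathrm O(d)$, so that $\mathbb EW=\lambda I$ for a scalar $\lambda$. Odometry noises satisfy $\mathbb E\|W-I\|^2\le\sigma^2$, where $\sigma>0$. Link noises satisfy $\lambda\ge(1+\rho^2)^{-1/2}$.

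The laws may be unknown and may differ between measurements. For $d=2$, isotropy only means that the angle error is symmetric. Replacing a link measurement by a uniformly random rotation with probability $q<1$ multiplies $\lambda$ by $1-q$, so such outliers are covered.

The error of estimates $\hat R_i(t)$ is measured by

$$\operatorname{Err}(i,t;j,t')\triangleq\mathbb E\|\hat R_i(t)^\top\hat R_j(t')-R_i(t)^\top R_j(t')\|^2.\tag{3}$$

A uniformly random guess has error $2d$.

### B. Network Hierarchy

Let $\alpha>1$. Let $b\ge10$ be an integer and let $\tau$ be the largest power of two not exceeding $b^{(1+\alpha)/2}$. We take $b$ large enough that $\tau\ge56b$. Define

$$n\triangleq\max\{1,\lceil\rho/\sigma\rceil\},\qquad r_\ell\triangleq b^\ell,\qquad T_\ell\triangleq n\tau^\ell,$$

and let $L$ be the least integer with $r_L>\Delta$.

For $0\le\ell\le L$, the *nodes of level $\ell$* form a maximal set $\mathcal X_\ell$ of robots at pairwise distance at least $r_\ell$. Two of them are *adjacent* if their distance is less than $2r_\ell$. Level $0$ is the network itself, and level $L$ has a single node. Nodes of different levels are regarded as distinct.

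The *team* of $x\in\mathcal X_\ell$, $\ell\ge1$, is $\mathcal C_x\triangleq\mathcal X_{\ell-1}\cap\mathcal B(x,2r_\ell)$. We fix a leader $c_x\in\mathcal C_x$. The *parent* of $u\in\mathcal X_{\ell-1}$ is a nearest node of $\mathcal X_\ell$, so $u$ belongs to its parent's team.

*Lemma 1 (Geometry):* Under Assumption 1, the following hold.

1) For $R\ge r_\ell$, a ball of radius $R$ contains at most $C(R/r_\ell)^\alpha$ nodes of level $\ell$.
2) If $x\in\mathcal X_\ell$ and $1\le\ell<L$, then $|\mathcal C_x|\ge A^{-2}b^\alpha$.
3) Any $u,u'\in\mathcal X_{\ell-1}$ at distance at most $6r_\ell$ are joined by a simple path of at most $Cb$ edges of level $\ell-1$. Its nodes are within $7r_\ell$ of both $u$ and $u'$.
4) Every node of level $\ell$ can be assigned a *host* robot within distance $r_\ell$, so that level-$0$ nodes host themselves and no robot hosts more than three nodes.

*Proof:* See the Appendix. ■

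These objects, and the routes used below, are computed once from the graph before the mission.

### C. HIRE Algorithm

The idea is to turn each team into a virtual robot whose odometry and link measurements are better than those of its members.

Each robot integrates its odometry as $D_i(0)=I$ and $D_i(t)=D_i(t-1)O_i(t)$. The observations of level $0$ are

$$Y_{ij}(s)\triangleq\Pi\Big(\operatorname*{avg}_{(s-1)n<t\le sn}D_i(t)Z_{ij}(t)D_j(t)^\top\Big),\qquad s\ge1.\tag{4}$$

Suppose that the observations $Y(s)$ of level $\ell-1$ have been defined. Let $M_{uu'}(s)$ be their product along the path from $u$ to $u'$ in Lemma 1, with $M_{uu}(s)=I$. For an index $a$, the matrices $M_{uc_x}(a)$ form a *snapshot* that aligns the members of $\mathcal C_x$ with their leader.

The $k$th *epoch* of level $\ell$ is $\mathcal I_k\triangleq\{(k-1)\tau+1,\dots,k\tau\}$. For equal or adjacent $x,x'\in\mathcal X_\ell$, we compare two snapshots over this epoch by

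$$H_k(x,a;x',a')\triangleq\operatorname*{avg}_{s\in\mathcal I_k,\ u\in\mathcal C_x,\ u'\in\mathcal C_{x'}}M_{uc_x}(a)^\top M_{uu'}(s)M_{u'c_{x'}}(a').\tag{5}$$

One outlier can spoil a snapshot, so each team tries two. Let $a_x(k)$ be the endpoint $a$ of $\mathcal I_k$ with the larger value of $\operatorname{tr}H_k(x,a;x,a)$, taking the first endpoint in a tie. Starting from $D_x(1)=I$, the virtual odometry and observations are

$$D_x(k)=D_x(k-1)\,\Pi\big(H_k(x,a_x(k-1);x,a_x(k))\big),\tag{6}$$

$$Y_{xx'}(k)=D_x(k)\,\Pi\big(H_k(x,a_x(k);x',a_{x'}(k))\big)\,D_{x'}(k)^\top.\tag{7}$$

Finally, each node holds a rotation $G$ that aligns it with the top node. A node $x$ sends each child $u$ the value

$$G_u=M_{uc_x}(a_x(k))\,D_x(k)^\top G_x.\tag{8}$$

**Algorithm 1: Hierarchical Incremental Rotation Estimation.**

1. Initialize every $G$ to $I$. The top node keeps this value.
2. At each time $t$, robot $i$ updates $D_i(t)$, exchanges it and its link measurements with its neighbors, and accumulates (4). It outputs $\hat R_i(t)=G_i^\top D_i(t)$.
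3. For $\ell\ge1$ and $k\ge1$, at time $(k+2)T_\ell$, the host of each $x\in\mathcal X_\ell$ computes $a_x(k)$ and (6)–(8).
4. The values (8) take effect at time $(k+3)T_\ell$, before any computation at that time.

### D. Algorithmic Complexity of HIRE

A *word* is a real number or an integer of $O(\log(Nn))$ bits. Real words hold only matrix entries and traces. Arithmetic, bitwise operations, and $d\times d$ polar decompositions have unit cost.

*Lemma 2 (Constant Resources):* Under Assumption 1 with $\alpha>1$, Algorithm 1 can be implemented so that every robot stores at most $K$ words. In every time step, each robot performs at most $K$ operations and sends one message of at most $K$ words to each neighbor.

*Proof:* See the Appendix. ■

These are worst-case bounds. They hold even for a robot that relays traffic for all $L$ levels.

## III. Mathematical Properties of HIRE

Section III-A shows that every level of the hierarchy has the same statistical structure. Section III-B shows that the noise decreases from one level to the next, and Section III-C deduces the tracking guarantee. Assumptions 1 and 2 hold throughout, with $\alpha>1$.

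### A. Virtual Frames and Their Noise

Express the noises in the world frame as $\nu_i(t)\triangleq R_i(t)W_i(t)R_i(t)^\top$ and $\nu_{ij}(t)\triangleq R_j(t)W_{ij}(t)R_j(t)^\top$. Given the past and the current orientations, these have the same joint law as the noises $W$ at time $t$. Hence all the $\nu$ are independent and isotropic.

*Definition 1 (Error Variable):* An *error variable* is a matrix-valued function of finitely many $\nu$, its *arguments*, that commutes with their simultaneous conjugation by $\mathrm O(d)$. A family of error variables has *overlap* $m$ if each member shares an argument with at most $m-1$ others.

The mean of an error variable commutes with $\mathrm O(d)$. Therefore, a rotation-valued error variable $U$ satisfies

$$\mathbb EU=\lambda I,\qquad\mathbb E\|U-I\|^2=2d(1-\lambda)\tag{9}$$

for some scalar $\lambda$. Its bias is thus of second order.

*Lemma 3 (Products and Averages):* Let $U_1,\dots,U_q$ be rotation-valued error variables with overlap $m$ and $\|U_j-I\|_{L^2}\le\beta$. Then

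$$\|U_1\cdots U_q-I\|_{L^2}\le\beta\sqrt{2mq}.\tag{10}$$

Let $P_j,Q_j$ be any random rotations within $\omega$ of $I$ in $L^2$. They may depend on the $U_j$. Then

$$\big\|\operatorname{avg}_jP_j(U_j-I)Q_j\big\|_{L^2}\le3\beta\sqrt{m/q}+\beta^2+4\beta\sqrt\omega.\tag{11}$$

*Proof:* See the Appendix. ■

For the analysis only, we attach a *frame* $F_u(s)\in\mathrm{SO}(d)$ to each node. The drift and link noise of a level are

$$\xi_u(s)\triangleq F_u(s)F_u(s-1)^\top\quad(s\ge2),\qquad\eta_{uu'}(s)\triangleq F_u(s)Y_{uu'}(s)F_{u'}(s)^\top.$$

Let $\varepsilon_\ell$ be the supremum of their $L^2$ distances from $I$ at level $\ell$. We also write

$$\Xi_u(s,a)\triangleq F_u(s)F_u(a)^\top,\qquad\zeta_{uu'}(s)\triangleq F_u(s)M_{uu'}(s)F_{u'}(s)^\top.$$

Here $\Xi_u(s,a)$ is a product of $|s-a|$ drifts or their transposes, and $\zeta_{uu'}(s)$ is the product of the $\eta$ along a path.

At level $0$, let $\Phi_i(t)\triangleq R_i(t)D_i(t)^\top$ and $F_i(s)\triangleq\Phi_i(sn)$. By (2),

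$$\Phi_i(t)=\nu_i(t)^\top\Phi_i(t-1),\qquad D_i(t)Z_{ij}(t)D_j(t)^\top=\Phi_i(t)^\top\nu_{ij}(t)\Phi_j(t).\tag{12}$$

For a node $x$ of level $\ell\ge1$, define

$$S_x(a)\triangleq\operatorname*{avg}_{u\in\mathcal C_x}\zeta_{uc_x}(a),\qquad F_x(k)\triangleq\Pi(S_x(a))\,F_{c_x}(a)\,D_x(k)^\top\ \text{ at }a=a_x(k).$$

Thus $F_x(k)D_x(k)$ is the projected average of the members' aligned frames.

Put $U_u(s)=\Xi_u(s,a)\zeta_{uc_x}(a)$ and $U'_{u'}(s)=\Xi_{u'}(s,a')\zeta_{u'c_{x'}}(a')$. Substitution in (5) gives

$$\tilde H\triangleq F_{c_x}(a)\,H_k(x,a;x',a')\,F_{c_{x'}}(a')^\top=\operatorname*{avg}_{s,u,u'}U_u(s)^\top\zeta_{uu'}(s)U'_{u'}(s).\tag{13}$$

By (6) and (7), both $\eta_{xx'}(k)$ and $\xi_x(k)^\top$ have the form

$$\Pi(S_x(a))\;\Pi(\tilde H)\;\Pi(S_{x'}(a'))^\top.\tag{14}$$

For the former, $a=a_x(k)$ and $a'=a_{x'}(k)$. For the latter, $x'=x$, $a=a_x(k-1)$, and $a'=a_x(k)$.

*Lemma 4 (Locality):* At level $\ell$, both $\xi_u(s)$ and $\eta_{uu'}(s)$ are error variables. Their arguments belong to robots and links in $\mathcal B(u,10r_\ell)$ and to times in $((s-3)T_\ell,sT_\ell]$.

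*Proof:* Level $0$ follows from (4) and (12). For the inductive step, (14) is built from the $\xi$ and $\eta$ of level $\ell-1$ by operations that commute with conjugation. The selections are invariant under conjugation, because $\operatorname{tr}H_k=\operatorname{tr}\tilde H$ when $(x,a)=(x',a')$.

The nodes involved are within $9r_\ell$ of both $x$ and $x'$, and their indices lie in epochs $k-1$ and $k$. The claim follows from $9r_\ell+10r_{\ell-1}\le10r_\ell$ and $2T_{\ell-1}\le T_\ell$. ■

*Remark (Crude Bound):* Suppose that a matrix is built from at most $K$ rotations by at most $K$ products, transposes, averages, projections, and selections. By (1) and the triangle inequality, its distance from $I$ is pointwise at most $K$ times the sum of theirs. In particular, $\varepsilon_L\le K\varepsilon_{L-1}$.

### B. Contraction of the Noise

*Lemma 5 (Contraction):* We have $\varepsilon_0^2\le C\sigma^2n$. There is a constant $C_1=C_1(d,\alpha,A)$ such that, for $1\le\ell<L$ and $\varepsilon_{\ell-1}\le1$,

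$$\varepsilon_\ell\le C_1b^{-(\alpha-1)/4}\,\varepsilon_{\ell-1}+K\varepsilon_{\ell-1}^{3/2}.\tag{15}$$

*Proof:* The bound on $\varepsilon_0$ is proved in the Appendix. Write $\varepsilon=\varepsilon_{\ell-1}$. By Lemmas 1 and 4, each of the following families at level $\ell-1$ has overlap at most $C$:

- the $\eta(s)$ along a simple path;
- the $\xi_u(s)$, or the $\zeta_{uu'}(s)$, as $s$ varies;
- the $\Xi_u(s,a)$ as $u$ varies.

It is essential that this overlap does not depend on $b$. By (10), for $|s-a|\le2\tau$,

$$\|\zeta_{uu'}(s)-I\|_{L^2}\le C\sqrt b\,\varepsilon,\qquad\|\Xi_u(s,a)-I\|_{L^2}\le C\sqrt\tau\,\varepsilon.\tag{16}$$

*Step 1 (Fixed snapshots):* Fix deterministic $a,a'$ in epochs $k-1$ or $k$, and write $S=S_x(a)$ and $S'=S_{x'}(a')$. Let $\bar U(s)$ and $\bar U'(s)$ be the team averages of $U_u(s)$ and $U'_{u'}(s)$. By (13),

$$\tilde H-S^\top S'=\operatorname*{avg}_{u,u'}\operatorname*{avg}_sU_u(s)^\top(\zeta_{uu'}(s)-I)U'_{u'}(s)+\operatorname*{avg}_s\big(\bar U(s)^\top\bar U'(s)-S^\top S'\big).$$

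For the first term, apply (11) to the average over $s$, with $\omega=K\varepsilon$. Its $L^2$ norm is at most $C\sqrt{b/\tau}\,\varepsilon+K\varepsilon^{3/2}$.

For the second term, we have

$$\bar U(s)-S=\operatorname{avg}_u(\Xi_u(s,a)-I)\,\zeta_{uc_x}(a).$$

By (11) and Lemma 1, this has $L^2$ norm at most $C\sqrt{\tau/b^\alpha}\,\varepsilon+K\varepsilon^{3/2}$. The same holds for $\bar U'(s)-S'$. Averages of rotations have operator norm at most one, so the choice of $\tau$ gives

$$\|\tilde H-S^\top S'\|_{L^2}\le\chi\triangleq Cb^{-(\alpha-1)/4}\varepsilon+K\varepsilon^{3/2}.\tag{17}$$

*Step 2 (The selected snapshot):* Define the spread of a snapshot by

$$e(a)\triangleq d-\|S_x(a)\|^2=\operatorname{avg}_u\|\zeta_{uc_x}(a)-S_x(a)\|^2\le\operatorname{avg}_u\|\zeta_{uc_x}(a)-I\|^2.$$

By (16), $\mathbb Ee(a)\le Cb\varepsilon^2$. The endpoints $a_1,a_2$ of an epoch differ by at least three, so $e(a_1)$ and $e(a_2)$ are independent by Lemma 4. Hence

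$$\|\min\{e(a_1),e(a_2)\}\|_{L^2}\le\big(\mathbb E[e(a_1)e(a_2)]\big)^{1/2}\le Cb\varepsilon^2.$$

By (17), the score $\operatorname{tr}H_k(x,a;x,a)$ is within $\sqrt d\,\chi$ of $d-e(a)$ in $L^2$. The snapshot with the larger score therefore satisfies

$$\|e(a_x(k))\|_{L^2}\le Cb\varepsilon^2+2\sqrt d\,\chi.\tag{18}$$

Next, we claim that

$$\|\Pi(S_x(a))-S_x(a)\|\le2\sqrt d\,e(a).\tag{19}$$

Suppose that $\det S_x(a)>0$, and let $s_j\in[0,1]$ be the singular values. The left-hand side is then at most $\sum_j(1-s_j)\le\sum_j(1-s_j^2)=e(a)$. Otherwise, every rotation is at distance at least one from $S_x(a)$. Then $e(a)\ge1$, and (19) holds again.

*Step 3 (Conclusion):* By (1), the distance of (14) from $I$ is at most

$$2\sqrt d\,\big(\|\tilde H-S^\top S'\|+\|\Pi(S)-S\|+\|\Pi(S')-S'\|\big),$$

evaluated at the selected snapshots. Bound the first term by its sum over the four possible pairs $(a,a')$ and use (17). Bound the other two by (18) and (19). This gives $\varepsilon_\ell\le C\chi+Cb\varepsilon^2$, which implies (15). ■

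The proof explains the threshold. Averaging over time overcomes the noise of long paths when $\tau\gg b$. Averaging over the team overcomes the drift when $\tau\ll b^\alpha$. The two requirements are compatible exactly when $\alpha>1$.

### C. Tracking Guarantee

*Theorem 1 (Tracking With Constant Resources):* Fix $d\ge2$, $\alpha>1$, $A\ge1$, and $\delta\in(0,1)$. There exist $b$ and $K$, depending only on these four numbers, with the following property. Under Assumptions 1 and 2, Algorithm 1 obeys the resource bounds of Lemma 2, and

$$\operatorname{Err}(i,t;j,t')\le K\Big(\sigma\rho+\sigma^2+\frac{\sigma^2|t-t'|}{N^{1-\delta}}\Big)\tag{20}$$

for all robots $i,j$ and all $t,t'\ge t_*\triangleq6T_L$. The warm-up satisfies $t_*\le Kn\Delta^{(1+\alpha)/2}$.

*Proof:* The bound on $t_*$ follows from $b^L\le b\Delta$. Put $\theta=2C_1b^{-(\alpha-1)/4}$, so that $\theta^2/\tau\le8C_1^2b^{-\alpha}$. Choose $b$ so large that

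$$\theta\le1/2,\qquad\theta^2/\tau\le b^{-\alpha(1-\delta)}.$$

We have $\varepsilon_0^2\le C\sigma^2n\le C(\sigma\rho+\sigma^2)$. Since the error never exceeds $4d$, we may assume that $\varepsilon_0$ is below any fixed threshold, at the price of increasing $K$. Lemma 5 and the crude bound then give

$$\varepsilon_\ell\le K\theta^\ell\varepsilon_0,\qquad0\le\ell\le L.\tag{21}$$

Let $i=u_0,u_1,\dots,u_L$ be the chain of parents of robot $i$. Put $t_0=t$ and $t_\ell=(\lfloor t_{\ell-1}/T_\ell\rfloor-1)T_\ell$. The value of $G_i$ at time $t$ is obtained by unrolling (8). Its level-$\ell$ factor was computed at time $t_\ell$, for epoch $k_\ell=t_\ell/T_\ell-2$. Also put $k_0=\lfloor t/n\rfloor$. Since $t-t_\ell\le2(T_1+\dots+T_\ell)\le3T_\ell$, we have

$$1\le t/T_\ell-5\le k_\ell\le t/T_\ell.$$

These indices are the same for all robots. Hence $\Gamma(t)\triangleq F_{u_L}(k_L)$ does not depend on $i$.

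Inserting the frames $F_{u_\ell}(k_\ell)$ between the factors of $G_i$ gives

$$R_i(t)\hat R_i(t)^\top\Gamma(t)^\top=\Phi_i(t)G_i\Gamma(t)^\top=V_0V_1\cdots V_L.\tag{22}$$

Here $V_0=\Phi_i(t)F_i(k_0)^\top$. For $\ell\ge1$, with $u=u_{\ell-1}$, $x=u_\ell$, and $a=a_x(k_\ell)$,

$$V_\ell=\Xi_u(k_{\ell-1},a)\,\zeta_{uc_x}(a)\,\Pi(S_x(a))^\top.$$

By (10), $\|V_0-I\|_{L^2}\le\sigma\sqrt{2n}$. Since $|k_{\ell-1}-a|\le6\tau$, the crude bound gives $\|V_\ell-I\|_{L^2}\le K\varepsilon_{\ell-1}$. By (21), the matrix (22) is within $K\sigma\sqrt n$ of $I$ in $L^2$.

It remains to compare $\Gamma(t)$ and $\Gamma(t')$. The drifts of the top node have overlap five, so (10) gives

$$\|\Gamma(t)\Gamma(t')^\top-I\|_{L^2}^2\le10\,(5+|t-t'|/T_L)\,\varepsilon_L^2.\tag{23}$$

Finally, $N\le Ab^{\alpha L}$ implies $\varepsilon_L^2/T_L\le K\sigma^2(\theta^2/\tau)^L\le K\sigma^2N^{\delta-1}$. Applying (22) to $(i,t)$ and $(j,t')$ and using (23) proves (20). ■

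The bound is informative when $\sigma\rho+\sigma^2$ is below a constant. Poor links, including links that mostly return outliers, can therefore be offset by good odometry. The required odometry quality does not depend on the size of the team.

## IV. Optimality of Localized and Incremental Estimation

We now compare HIRE with estimators that have unlimited resources. We use the standard noise model of PGO [3], the Langevin law, whose density with respect to Haar measure is proportional to $\exp(\kappa\operatorname{tr}W)$. The concentration $\kappa$ equals $\kappa_o$ for odometry and $\kappa_r$ for links. Let $p\triangleq d(d-1)/2$ and $\operatorname{sk}X\triangleq(X-X^\top)/2$.

The *pose graph* has a vertex $(i,s)$ for each robot and time. Each available measurement is an edge, weighted by its concentration. Let $\mathbf L$ be its Laplacian. The effective resistance between distinct vertices $v,v'$ is

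$$\mathcal R\triangleq(\mathbf 1_v-\mathbf 1_{v'})^\top\mathbf L^\dagger(\mathbf 1_v-\mathbf 1_{v'})=\Big(\min_{\varphi(v)=0,\ \varphi(v')=1}\varphi^\top\mathbf L\varphi\Big)^{-1}.\tag{24}$$

Let $\operatorname{Err}^*$ be the minimax mean-square error in estimating $R_v^\top R_{v'}$. The infimum is over all rotation-valued functions of the available measurements, and the supremum is over deterministic trajectories.

*Lemma 6 (Langevin Noise):* We have $\mathbb E\|\operatorname{sk}W\|^2\le p/\kappa$. For $\kappa\ge1$, we have $\mathbb E\|W-I\|^4\le C/\kappa^2$. For $\kappa_o,\kappa_r\ge1$, Assumption 2 holds with $\sigma^2=C/\kappa_o$ and $\rho^2=C/\kappa_r$.

*Lemma 7 (Resistance Bounds):* For each $\delta\in(0,1)$, there is $c_\delta>0$, depending only on $d$ and $\delta$, such that

$$\operatorname{Err}^*\ge(1-\delta)\,p\min\{\mathcal R,c_\delta\},\qquad\operatorname{Err}^*\ge2d-C/\sqrt{\mathcal R}.$$

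Both lemmas are proved in the Appendix. The first bound of Lemma 7 is a minimax counterpart of the Cramér–Rao bound in [9].

### A. Limits of Centralized Estimation

*Theorem 2 (Lower Bounds):* Suppose that Assumption 1 holds and that the noise is Langevin. Let robots $i,j$ be at distance $r\ge1$. Allow the measurements of any finite time interval containing the times of interest.

1) If $\kappa_o\ge\kappa_r\ge1$, then for the pair $(i,t),(j,t')$,
$$\operatorname{Err}^*\ge C^{-1}\min\Big\{1,\ \frac1{\sqrt{\kappa_o\kappa_r}}+\frac{|t-t'|}{\kappa_oN}\Big\}.$$
2) If $\alpha=1$, then for the pair $(i,t),(j,t)$,
$$\operatorname{Err}^*\ge2d-C\sqrt{(\kappa_o+\kappa_r)/\log(1+r)}.$$
3) If $\alpha\le2$ and the interval has only $h$ time steps, then for the pair $(i,t),(j,t)$,
$$\operatorname{Err}^*\ge2d-C\sqrt{\kappa_rh/\log(1+r)}.$$

*Proof:* We insert test functions in (24) and apply Lemma 7.

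For part 1, put $m=\lceil\sqrt{\kappa_o/\kappa_r}\,\rceil$. Let $\varphi(j,s)=\max\{0,1-|s-t'|/m\}$, and let $\varphi$ vanish on the other robots. Then
$$\varphi^\top\mathbf L\varphi\le2\kappa_o/m+2A\kappa_rm\le C\sqrt{\kappa_o\kappa_r}.$$
If $t\ne t'$, also take the function that is common to all robots, linear between $t$ and $t'$, and constant outside. It gives $\varphi^\top\mathbf L\varphi=\kappa_oN/|t-t'|$. The two bounds together prove part 1.

Parts 2 and 3 use the slow twist from proofs of the Mermin–Wagner theorem [18]; see also [2]. Let
$$\varphi=\min\{1,\log(1+g)/\log(1+r)\}.$$
In part 2, take $g(i',s)=\max\{\operatorname{dist}(i,i'),|s-t|\}$. In part 3, take $g(i',s)=\operatorname{dist}(i,i')$.

Consider the edges on which the smaller value of $1+g$ lies in $[2^k,2^{k+1})$. Across each of them, $\varphi$ changes by at most $2^{-k}/\log(1+r)$. Those on which it changes have total weight at most $C(\kappa_o+\kappa_r)4^k$ in part 2, and at most $C\kappa_rh4^k$ in part 3. Only $C\log(1+r)$ values of $k$ contribute. Hence $\varphi^\top\mathbf L\varphi$ is at most $C(\kappa_o+\kappa_r)/\log(1+r)$ and $C\kappa_rh/\log(1+r)$, respectively. ■

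By part 1 and Lemma 6, the bound (20) has the optimal order for $\kappa_o\ge\kappa_r\ge1$, apart from $N^\delta$ in the drift term. By part 2, the condition $\alpha>1$ is sharp. By part 3, a large planar team cannot rely on a fixed moving horizon that discards older data.

### B. Local Refinement

We finally remove the constant factor between HIRE and the centralized filter. Following the principle of one-step estimation [19, Sec. 5.7], we linearize around the output of HIRE.

At time $t$, consider the pose graph of all measurements up to $t$. Write $Z_{vv'}$ for the measurement on an edge of either type, and $\kappa_{vv'}$ for its weight. For $v=(i,s)$, let $\hat R_v$ be the output of Algorithm 1 at time $s$. Put $\gamma=1/(4\kappa_o+2A\kappa_r)$. Starting from $X=0$, perform $J$ simultaneous updates

$$X_v\leftarrow X_v+\gamma\sum_{v'\sim v}\kappa_{vv'}\big(X_{v'}-X_v-\operatorname{sk}(\hat R_vZ_{vv'}\hat R_{v'}^\top)\big).\tag{25}$$

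The refined output is $\hat R_i^+(t)=\exp(X_{(i,t)})\hat R_i(t)$, and we denote its error (3) by $\operatorname{Err}^+$. It is not fed back to Algorithm 1. Only times $t-J,\dots,t$ affect it, so it costs $J+1$ extra rounds per step, with messages of $O(J)$ matrices.

*Theorem 3 (Near-Centralized Accuracy):* Fix $d\ge2$, $\alpha>1$, $A\ge1$, $\Lambda\ge1$, and $\delta\in(0,1)$. There exist $b,J,N_0,\kappa_*$, depending only on these numbers, with the following property. Suppose that Assumption 1 holds with $N\ge N_0$, and that the noise is Langevin with $\kappa_r\ge\kappa_*$ and $\Lambda^{-1}\le\kappa_o/\kappa_r\le\Lambda$. Run Algorithm 1 with $n=1$. Then, for all $i\ne j$ and $t\ge t_*+J$,

$$(1-\delta)\,p\mathcal R\le\operatorname{Err}^*\le\operatorname{Err}^+(i,t;j,t)\le(1+\delta)\,p\mathcal R.\tag{26}$$

Here $\mathcal R$ and $\operatorname{Err}^*$ refer to the pair $(i,t),(j,t)$ and to all measurements up to time $t$.

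*Proof:* Let $\varepsilon=\kappa_r^{-1/2}$, and take $b$ from Theorem 1. In this proof, $K$ may also depend on $\Lambda$, and $K_\ell$ may further depend on $\ell$. Neither depends on $J$. By Lemma 6, we may take $\sigma=\rho=K\varepsilon$, which gives $n=1$.

We write $o(\varepsilon)$ for a quantity whose ratio to $\varepsilon$ tends to zero as $N\to\infty$ and $\varepsilon\to0$ with $J$ fixed, uniformly in the network and in $i,j,t$.

The middle inequality of (26) holds by definition. Theorem 1 gives $\operatorname{Err}^*\le K\varepsilon^2$. For small $\varepsilon$, Lemma 7 then forces $\mathcal R<c_\delta$ and yields the first inequality. We prove the last one in four steps.

*Step 1 (Second-order terms):* Let $v$ be a vertex at a time $s\in[t-J,t]$, and put $\Gamma=\Gamma(t)$. Since $n=1$, we have $V_0=I$, and (22) gives

$$\Psi_v\triangleq R_v\hat R_v^\top\Gamma^\top=V_1\cdots V_L\,\Gamma(s)\Gamma^\top.$$

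Let $\Psi_v^\ell=V_1\cdots V_\ell$. Because $L\to\infty$ with $N$, (21) and (23) imply that, for fixed $\ell$,

$$\|\Psi_v-\Psi_v^\ell\|_{L^2}\le K2^{-\ell}\varepsilon+o(\varepsilon).\tag{27}$$

As in Lemma 4, $\Psi_v^\ell$ is an error variable whose arguments lie within distance $K_\ell$ of $v$ in the pose graph. Iterating the crude bound and using Lemma 6 gives $\mathbb E\|\Psi_v^\ell-I\|^4\le K_\ell\varepsilon^4$. Moreover,

$$\|\Psi_v-I\|^2\le2\|\Psi_v^\ell-I\|^2+4\sqrt d\,\|\Psi_v-\Psi_v^\ell\|.$$

Since $\ell$ is arbitrary, the $L^2$ norm of $\|\Psi_v-I\|^2$ is $o(\varepsilon)$. The same holds for each $\|\nu-I\|^2$.

Call a term *negligible* if it is bounded by a $J$-dependent constant times the sum of these squares within distance $J$ of $(i,t)$ and $(j,t)$. Negligible terms are $o(\varepsilon)$ in $L^2$.

*Step 2 (Linearization):* Every measurement has the form $Z_{vv'}=R_v^\top\nu_{vv'}R_{v'}$, with $\nu_{v'v}=\nu_{vv'}^\top$. Put $\psi_v=\operatorname{sk}\Psi_v$. Then

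$$\Gamma\operatorname{sk}(\hat R_vZ_{vv'}\hat R_{v'}^\top)\Gamma^\top=\operatorname{sk}(\Psi_v^\top\nu_{vv'}\Psi_{v'})=\operatorname{sk}\nu_{vv'}+\psi_{v'}-\psi_v+\text{negligible}.$$

The matrix $\mathbf P=I-\gamma\mathbf L$ is symmetric and stochastic, with spectrum in $[0,1]$. Let $z_v=\Gamma X_v\Gamma^\top-\psi_v$ and $g_v=\sum_{v'}\kappa_{vv'}\operatorname{sk}\nu_{vv'}$. After $J$ updates, at the vertices $(i,t)$ and $(j,t)$,

$$z=-\mathbf P^J\psi-\gamma\sum_{h<J}\mathbf P^hg+\text{negligible}.\tag{28}$$

The symmetric part of $\Psi_v-I$ equals $-\frac12(\Psi_v-I)^\top(\Psi_v-I)$, and $\|X_v\|^2$ is negligible. Therefore, at these two vertices,

$$\Gamma\hat R_v^+R_v^\top=\exp(\Gamma X_v\Gamma^\top)\Psi_v^\top=I+z_v+\text{negligible}.$$

It follows that $\sqrt{\operatorname{Err}^+}\le\|z_{(i,t)}-z_{(j,t)}\|_{L^2}+o(\varepsilon)$.

*Step 3 (The noise term):* Let $\mathbf c=\mathbf 1_{(i,t)}-\mathbf 1_{(j,t)}$ and
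$$f=\gamma\sum_{h<J}\mathbf P^h\mathbf c=(I-\mathbf P^J)\mathbf L^\dagger\mathbf c.$$
The matrices $\operatorname{sk}\nu_{vv'}$ on distinct edges are independent and centered. By Lemma 6,

$$\mathbb E\Big\|\sum_vf_vg_v\Big\|^2=\sum_{\{v,v'\}}\kappa_{vv'}^2(f_v-f_{v'})^2\,\mathbb E\|\operatorname{sk}\nu_{vv'}\|^2\le p\,f^\top\mathbf Lf\le p\mathcal R.$$

*Step 4 (The initial error):* Let $\mu$ be the row of $\mathbf P^J$ at $(i,t)$ or $(j,t)$. It is a probability vector, and
$$\gamma\,\mu^\top\mathbf L\mu\le\max_{0\le x\le1}x^{2J}(1-x)\le\frac1{2J}.$$
Since $\gamma\kappa_o\ge1/K$, the entries of $\mu$ change by at most $KJ^{-1/2}$ across an odometry edge. Averaging over $\lceil J^{1/4}\rceil$ consecutive times of one robot gives $\max_v\mu_v\le KJ^{-1/4}$.

The matrices $\operatorname{sk}\Psi_v^\ell$ are centered by (9). They have overlap $K_\ell$ and $L^2$ norm at most $K\varepsilon$. Together with (27), this yields

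$$\Big\|\sum_v\mu_v\psi_v\Big\|_{L^2}\le\big(K_\ell J^{-1/8}+K2^{-\ell}\big)\varepsilon+o(\varepsilon).$$

Combining the steps gives

$$\sqrt{\operatorname{Err}^+}\le\sqrt{p\mathcal R}+\big(K_\ell J^{-1/8}+K2^{-\ell}\big)\varepsilon+o(\varepsilon).$$

Taking an indicator function in (24) shows that $\mathcal R\ge\varepsilon^2/K$. Choose first $\ell$, then $J$, and finally $N_0$ and $\kappa_*$ to obtain (26). ■

## V. Conclusion

This article determined when a team on a network of regular growth can maintain a common orientation frame under isotropic noise. Above dimension one, constant resources per robot give an error bound that is uniform in team size and time. For large teams with small, comparable Langevin noise levels, the loss relative to centralized filtering can be made arbitrarily small. In dimension one, centralized estimation also fails.

The results are theoretical: the constants are large, and we report no simulations. They assume exact real arithmetic, a fixed reliable network, and a setup phase that knows the graph. Extending them to positions, anisotropic noise, and changing networks remains open.

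## Appendix A

*Proof of Lemma 1:* The upper bound in Assumption 1 extends to all $r\ge1$. Part 1 is trivial for $\ell=L$. For $\ell<L$, the balls of radius $r_\ell/3$ around the nodes are disjoint. Each contains at least $A^{-1}(r_\ell/3)^\alpha$ robots, and all lie in a ball of radius $2R$. This proves part 1.

Part 2 holds because the balls $\mathcal B(u,r_{\ell-1})$, $u\in\mathcal C_x$, cover $\mathcal B(x,r_\ell)$.

For part 3, replace each robot on a shortest path from $u$ to $u'$ by a nearest node of $\mathcal X_{\ell-1}$. This moves it by at most $r_{\ell-1}-1$, so consecutive nodes are equal or adjacent. Erase loops. The remaining nodes are within $7r_\ell$ of both ends and lie in at most $6b+1$ balls of radius $2r_{\ell-1}$. Part 1 bounds their number by $Cb$.

For part 4, let the nodes of levels $0$ and $L$ host themselves. For $1\le\ell<L$, each node has at least $r_\ell/2$ robots at distance less than $r_\ell/2$, and these sets are disjoint within a level. Spread each node uniformly over its set. Every robot receives a total load of at most $\sum_{\ell\ge1}2b^{-\ell}\le1$. Hall's theorem then gives distinct hosts for these nodes. ■

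*Proof of Lemma 2:* We describe the data flow, the schedule, and the forwarding rule.

*Data flow:* For $x\in\mathcal X_\ell$, $\ell\ge1$, and each $u\in\mathcal X_{\ell-1}\cap\mathcal B(x,11r_\ell)$, fix a shortest route from the host of $x$ to the host of $u$. It has at most $13r_\ell$ hops. In each *period* $((k-1)T_\ell,kT_\ell]$, one packet makes a round trip on this route. It carries the latest value (8) outward if $u$ is a child of $x$. It returns with one epoch of observations on the edges at $u$.

The inputs of epoch $k$ exist by time $(k\tau+2)T_{\ell-1}\le(k+1)T_\ell$, and they are fetched in period $k+2$. The radius $11r_\ell$ lets the host of $x$ compute the selections and (6) for $x$ and its neighbors, and hence (7) for all edges at $x$. The values (8) are delivered in period $k+3$. All deadlines of Algorithm 1 are therefore met.

A host needs only the last $3\tau$ observations per edge, two fetched epochs, and the current and pending values of $D$ and $G$. This takes $K$ words and $K$ operations.

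*Schedule:* By Lemma 1, each route meets at most $K$ routes of its level. We can therefore color the routes with $K$ colors so that routes of the same level and color are vertex-disjoint.

Packets move at *ticks*, where tick $h\ge0$ occurs at time $(h+1)n$. Read the base-$\tau$ digits of $h$ from the right. Assign the tick to level $\ell\le L$ if the $\ell$th digit is the first one smaller than $\tau/2$. As in rate-monotonic scheduling [20], shorter periods have priority.

Each period of level $\ell$ contains $(\tau/2)^\ell\ge26r_\ell+2$ ticks of that level, which is enough for a round trip. These ticks all lie in the first half of the period. All ticks of higher levels lie in its second half.

*Forwarding:* Each robot has one transit register per color, shared by all levels. At the start of a trip, the source moves the content of its register to a buffer reserved for that route. It then writes the new packet, tagged with its level and direction.

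At each tick of its level, the packet advances by *exchanging* places with the content of the next register on its route. The return journey undoes these exchanges in reverse order, and the source then restores the buffered content.

By induction on the level, a complete trip leaves all registers as it found them. Indeed, no higher-level tick occurs during the trip, and between two of its ticks only complete lower-level trips take place. Thus every packet is in its proper place at each tick of its own level, and no queue forms. An exchange takes one round if each robot sends its registers, and the next hops of its active packets, to its neighbors.

A robot's next-hop table has $K$ bits per level, and $L=O(\log N)$, so it fits in $K$ words. The tick counter is kept modulo $\tau^L$. Since $\tau$ is a power of two, the active level is marked by the lowest zero among the leading bits of the digits. A constant number of word operations isolates this bit. Storing the table entries at the same bit positions lets that mask read them. ■

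*Proof of Lemma 3:* Let $S_j=U_1\cdots U_j$ and $S_0=I$. Then

$$\mathbb E\|S_j-I\|^2-\mathbb E\|S_{j-1}-I\|^2=-2\,\mathbb E\operatorname{tr}\big(S_{j-1}(U_j-I)\big).$$

Form $S'$ from $S_{j-1}$ by deleting the factors that share an argument with $U_j$. Then $S'$ is independent of $U_j$, and $\|S_{j-1}-S'\|_{L^2}\le(m-1)\beta$. By (9) and the Cauchy–Schwarz inequality, the increment is at most
$$2(1-\lambda_j)\,\mathbb E\operatorname{tr}S'+2(m-1)\beta^2\le2m\beta^2,$$
where $\mathbb EU_j=\lambda_jI$. Summing proves (10).

For (11), we may assume $\beta,\omega>0$. By (9), $\|\mathbb EU_j-I\|\le\beta^2$. The overlap bound then gives
$$\|\operatorname{avg}_j(U_j-I)\|_{L^2}\le\beta^2+\beta\sqrt{m/q}.$$
Put $z_j=\|U_j-I\|$ and $w_j=\|P_j-I\|+\|Q_j-I\|$. For any $h>0$,

$$\|P_j(U_j-I)Q_j-(U_j-I)\|\le z_j\min\{w_j,2\}\le hw_j+2z_j\mathbf 1\{z_j>h\}.$$

The variable $z_j\mathbf 1\{z_j>h\}$ depends only on $U_j$. Its mean is at most $\beta^2/h$ and its variance is at most $\beta^2$. The average of the right-hand side therefore has $L^2$ norm at most $2h\omega+2\beta^2/h+2\beta\sqrt{m/q}$. Taking $h=\beta/\sqrt\omega$ proves (11). ■

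*Proof of the Bound on $\varepsilon_0$ in Lemma 5:* By (10) and (12), $\|\xi_i(s)-I\|_{L^2}\le\sigma\sqrt{2n}$. Next, $\eta_{ij}(s)=\Pi(\operatorname{avg}_tP_t\nu_{ij}(t)Q_t)$, where $P_t=\Phi_i(sn)\Phi_i(t)^\top$ and $Q_t=\Phi_j(t)\Phi_j(sn)^\top$. These rotations depend only on odometry noise and are within $\sigma\sqrt{2n}$ of $I$ in $L^2$.

Write $\mathbb E\nu_{ij}(t)=\lambda_tI$ and $\bar\lambda=\operatorname{avg}_t\lambda_t$. Then

$$\operatorname{avg}_tP_t\nu_{ij}(t)Q_t-\bar\lambda I=\operatorname{avg}_tP_t(\nu_{ij}(t)-\lambda_tI)Q_t+\operatorname{avg}_t\lambda_t(P_tQ_t-I).$$

Given the odometry noise, the terms of the first average on the right are independent and centered. Each has mean square
$$d(1-\lambda_t^2)\le d\rho^2/(1+\rho^2)\le d\rho^2\bar\lambda^2.$$
The second average has $L^2$ norm at most $2\bar\lambda\sigma\sqrt{2n}$. Applying (1) with $\lambda=\bar\lambda$ gives $\|\eta_{ij}(s)-I\|_{L^2}\le C(\rho/\sqrt n+\sigma\sqrt n)$. The claim follows from $\rho\le n\sigma$. ■

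*Proof of Lemma 6:* The Langevin law is isotropic, so $\mathbb EW=\lambda(\kappa)I$. For a skew matrix $\Omega$, the Haar integral of $\exp(\kappa\operatorname{tr}(e^{h\Omega}W))$ does not depend on $h$. Differentiating twice at $h=0$ gives

$$\kappa^2\,\mathbb E[\operatorname{tr}(\Omega W)]^2=\kappa\lambda(\kappa)\|\Omega\|^2\le\kappa\|\Omega\|^2.\tag{29}$$

Summing over an orthonormal basis of skew matrices proves the first claim.

The density is proportional to $\exp(-\kappa\|W-I\|^2/2)$. The ball of radius $r\le2\sqrt d$ around $I$ has Haar measure comparable to $r^p$. Summing over shells of width $\kappa^{-1/2}$ gives the fourth-moment bound, and hence $2d(1-\lambda)=\mathbb E\|W-I\|^2\le C/\kappa$.

Finally, $\lambda(0)=0$ and $\lambda'=\operatorname{Var}(\operatorname{tr}W)/d>0$. Thus $\lambda\ge\lambda(1)>0$ for $\kappa\ge1$, and $\lambda^{-2}-1\le C/\kappa$. ■

*Proof of Lemma 7:* Let $\varphi$ attain the minimum in (24). For a skew matrix $\Omega$, consider the trajectory $\exp(\varphi\Omega)$. The quantity to be estimated is $e^\Omega$. An edge across which $\varphi$ changes by $h$ has measurement $e^{h\Omega}W$.

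The exponential is $1$-Lipschitz on skew matrices. By (29), the Fisher information about each orthonormal coordinate of $\Omega$ is therefore at most $\varphi^\top\mathbf L\varphi=1/\mathcal R$.

We use the van Trees inequality [21]. For a smooth scalar model and a smooth prior density vanishing at the ends of an interval, it states that every estimator has Bayes mean-square error at least $1/(\bar I+I_0)$. Here $\bar I$ is the mean Fisher information of the model and $I_0$ is that of the prior.

Put $x=\min\{\mathcal R,c_\delta\}$ and $w=x^{1/4}$. Give the coordinates of $\Omega$ independent priors with density $w^{-1}\cos^2(\pi y/(2w))$ on $[-w,w]$, for which $I_0=\pi^2/w^2$. Apply the inequality to each coordinate, conditionally on the others. For any estimate $\hat Q$ of $e^\Omega$, we obtain

$$\mathbb E\|\operatorname{sk}\hat Q-\Omega\|^2\ge\frac{px}{1+\pi^2\sqrt x}.$$

Also, $\|\hat Q-e^\Omega\|\ge\|\operatorname{sk}\hat Q-\Omega\|-Cx^{3/4}$. The first bound follows when $c_\delta$ is small enough.

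For the second bound, let $e^\Omega$ be Haar distributed, choosing the logarithm so that $\|\Omega\|\le\pi\sqrt d$. The relative entropy of $e^{h\Omega}W$ with respect to $W$ is
$$\kappa\lambda\,(d-\operatorname{tr}e^{h\Omega})\le\kappa h^2\|\Omega\|^2/2.$$
By independence and Pinsker's inequality, the law of the data under $\Omega$ is within $C/\sqrt{\mathcal R}$ in total variation of the law under $\Omega=0$. Under the latter law, the estimate is independent of $e^\Omega$ and has mean-square error $2d$. Since the loss is at most $4d$, the second bound follows. ■
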